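# Smoothing over inputs and the exact curse of dimensionality for conditional quantile frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the order-α production frontier converge at rate $\sqrt n$ for any fixed number $d$ of inputs, and are therefore regarded as free of the curse of dimensionality. We determine what many inputs actually cost. The order $\alpha\in(0,1)$ is fixed, the loss is squared error at a randomly drawn firm, and the joint density of input ranks and output is bounded above and below on the production set, uniformly in $d$. No smoothness is assumed. Estimators that use only the outputs of firms with smaller inputs, as the empirical and kernel estimators do, can be uniformly consistent if and only if $(\log n-d)/\sqrt d\to\infty$. Among all estimators the necessary and sufficient condition is $(\log n-(1-\gamma)d)/\sqrt d\to\infty$, where $\gamma$ is Euler's constant. An explicit estimator that smooths over inputs attains this limit, and so needs about $1.53^d$ observations instead of $2.72^d$. When $d/\log n\to\kappa$ we find the exact minimax exponent and show that the standard estimators miss it for every $0<\kappa<1/(1-\gamma)$. For dependent inputs whose law is known up to a bounded factor, we characterize the minimax risk within a factor $\log n$.

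*JEL classification:* C14; D24

*Keywords:* Conditional quantile frontier; Curse of dimensionality; Minimax risk; Hardy operator

## 1. Introduction

Let $X\in\Re^d_+$ be the inputs of a firm and $Y\in\Re_+$ its output, so that $Y\le g(X)$ for a nondecreasing production function $g$. Envelopment estimators of $g$ are fragile, and they converge slowly when $d$ is large. Following Cazals et al. (2002), Aragon et al. (2005) proposed to compare a firm using inputs $x$ with its *peers*, the firms with $X\le x$ componentwise. With $F(y/x)=P(Y\le y\mid X\le x)$, their α-frontier is

$$q_\alpha(x)=\inf\{y\ge 0:F(y/x)\ge\alpha\}.$$

They estimate it by the empirical quantile of the peers' outputs. Martins-Filho and Yao (2008) smooth those outputs with a kernel, which lowers the variance at second order. They stress that the $\sqrt n$ rate does not involve $d$, and they close by asking for estimators that are also smooth over the inputs. Later work treats multiple outputs (Daouia and Simar, 2007), functional convergence and extreme orders (Daouia et al., 2008, 2010), and robustness (Daouia and Gijbels, 2011).

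All of this theory holds $d$ fixed, and the dimension then hides in the factor $1/P(X\le x)$ in the asymptotic variance. With independent inputs this factor is roughly $e^d$ at a typical firm. Indeed, the theory of multivariate maxima shows that most firms have no peers at all once $d$ passes $\log n$ (Hwang, 2004; Jacobovic and Zuk, 2023). For a sample of 123 firms, as in the application of Martins-Filho and Yao, $\log n$ is less than five. Wilson (2018) discusses the practical damage that many inputs do to nonparametric efficiency estimates. It is thus important to know whether the barrier $d=\log n$ belongs to the α-frontier or only to its usual estimators.

We answer this question for fixed $\alpha\in(0,1)$ and squared error averaged over firms. Suppose first that the density of input ranks and output is bounded above and below on the production set, uniformly in $d$.

1. The true barrier is $d=\log n/(1-\gamma)\approx2.365\log n$, with a window of width $\sqrt d$. An explicit Laguerre series estimator reaches it. Beyond it no estimator is uniformly consistent, even over smooth monotone technologies (Theorem 2).
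2. If $d/\log n\to\kappa$, the minimax risk is $n^{-\rho(\kappa)+o(1)}$, where $\rho$ is given by a variational formula involving a single input. Throughout $0<\kappa<1/(1-\gamma)$, every estimator based on the peers' outputs loses a power of $n$ (Theorem 3).

The marginal laws of the inputs need not be known (Theorem 5). For more strongly dependent inputs we require a reference law that is correct up to a bounded factor. Smoothing over inputs is then minimax within a factor $\log n$ (Theorem 1). It still saves a factor exponential in $d$ in sample size, up to an exponentially small error, if each input has a conditional density bounded below given the others (Theorem 4).

These gains need no smoothness of the data generating process, because averaging over peers itself makes $q_\alpha$ regular in $x$. We know of no earlier minimax analysis of partial frontiers with growing $d$.

Several ideas are borrowed. Theorem 1(b) adapts to our model the duality argument by which Juditsky and Nemirovski (2018) prove near optimality of linear estimators in Gaussian models. Their bounds are values of convex programs, and our main task is to evaluate the corresponding quantity as $d$ grows. The threshold is a relative entropy, as in the analysis of importance sampling by Chatterjee and Diaconis (2018). Their rule, applied to each firm separately, suggests $e^d$; the smaller constant comes from pooling across firms. The Laguerre expansion is classical for gamma variables (Eagleson, 1964). Our use of it resembles the low degree method of Linial et al. (1993), with weights in the style of Pinsker (1980). Finally, the formula for $\rho$ is analogous to exponents involving sandwiched Rényi divergences in quantum information (Zhu et al., 2017; Li et al., 2023), and our lower bound uses typical subspaces (Schumacher, 1995).

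Section 2 gives the estimator and the assumptions. Section 3 states the theorems and discusses the smoothing parameter. Section 4 summarizes, and Appendix A contains the proofs.

## 2. Stochastic model and estimation

### 2.1. α-frontier estimator

We observe $\{(X_i,Y_i)\}_{i=1}^n$, $n\ge2$, with output scaled to $[0,1]$. Let $\mu$ be a known reference law for the inputs such that $F_\mu(x)=\mu\{z:z\le x\}>0$ for μ-almost every $x$. Define the peer average

$$H\phi(x)=\frac1{F_\mu(x)}\int_{z\le x}\phi(z)\,d\mu(z).$$

We write $\|\cdot\|$ for the norms of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$, and $I(\cdot)$ for an indicator. For a kernel $K\in L^2(\mu\otimes\mu)$ put $K\phi(x)=\int K(x,z)\phi(z)\,d\mu(z)$.

Let $\Lambda$ be a nondecreasing $C^\infty$ function equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Our estimator is

$$\hat q_K(x)=\int_0^1\Lambda\big(-\sqrt n\,\hat S(x,y)\big)\,dy,\qquad \hat S(x,y)=\frac1n\sum_{i=1}^nK(x,X_i)\{I(Y_i\le y)-\alpha\}.\tag{1}$$

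The integral locates the zero of $\hat S(x,\cdot)$ without requiring monotonicity, as in Dette and Volgushev (2008) and Chernozhukov et al. (2010). The kernel $I(z\le x)/F_\mu(x)$ gives a version of the usual estimator. We also allow firms that are not peers to receive weight.

When $\mu$ is uniform on $(0,1)^d$ we propose the following kernel. Let $L_k$ and $L_k^{(1)}$ be the Laguerre polynomials with parameters 0 and 1, and let $t_j=-\log z_j$. For $\theta\in(0,1)$ define

$$K_\theta(x,z)=\sum_{k\in\{1,2,\dots\}^d}\Big(1-h_n\prod_{j=1}^dk_j\,t_j^{\theta/(1-\theta)}\Big)_+\ \prod_{j=1}^d\frac{t_j}{k_j}L^{(1)}_{k_j-1}(t_j)\,L_{k_j-1}(-\log x_j).\tag{2}$$

Here $h_n=n^{-\theta}\{\zeta(1/\theta)/\Gamma(1+\frac1{1-\theta})\}^{\theta d}$ and $\zeta$ is Riemann's function. For each $z$ the sum is finite. Hence $\hat S$ is a polynomial in $\log x_1,\dots,\log x_d$, and the estimated frontier is infinitely differentiable in the inputs.

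### 2.2. Assumptions

Fix $\alpha\in(0,1)$ and $B\ge2$. Constants $c,C>0$ depend only on $\alpha$ and $B$, and may change from line to line.

**Assumption A1.** (a) The observations are independent with common law $P$, which has a density $f$ with respect to the product of $\mu$ and Lebesgue measure on $[0,1]$. (b) For some nondecreasing $g$ with $1/2\le g\le1$, we have $1/B\le f(x,y)\le B$ when $0\le y\le g(x)$, and $f(x,y)=0$ otherwise.

A1 is maintained throughout, and $\mathcal P(\mu)$ denotes the set of laws satisfying it. Both $f$ and $g$ are unknown. It is a version of Assumption A1 in Martins-Filho and Yao (2008) with two-sided bounds that are uniform in $d$. Each of the next two assumptions is used only where stated.

**Assumption A2.** $\mu$ is uniform on $(0,1)^d$.

Increasing transformations of single inputs do not change the peers of a firm, so A2 should be read on the scale of ranks. With A1 it allows any unknown dependence with a copula density between fixed positive bounds. This is a real restriction when $d$ is large.

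**Assumption A3.** $\mu$ has a positive density on $(0,1)^d$, and under $\mu$ the conditional density of each coordinate given the others is at least $b>0$.

A3 allows strong dependence. For example, it holds when the inputs are independent given a latent factor, such as firm size, and have conditional densities at least $b$.

Efficiency is assessed at the input levels that firms actually use. We therefore take the risk of an estimator $\hat q$ to be $E\int(\hat q-q_\alpha)^2dP_X$, and set

$$R_n=\inf_{\hat q}\ \sup_{P\in\mathcal P(\mu)}E\int(\hat q(x)-q_\alpha(x))^2\,dP_X(x).$$

Call $\hat q$ *peer based* if $\hat q(x)$ depends on the sample only through $X_1,\dots,X_n$ and those $Y_i$ with $X_i\le x$. This class contains the empirical and interpolated estimators. It also contains the kernel estimator of Martins-Filho and Yao, with any bandwidth computed from these data. Let $R_n^0$ be the minimax risk among peer based estimators.

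## 3. Asymptotic characterization of the estimator

### 3.1. Asymptotic properties

The first result reduces the statistical problem to one about the operator $H$. Let

$$\Delta_n(K)=\sup_{|\phi|\le1}\|(H-K)\phi\|^2+\frac{\|K\|^2}n,\qquad\Delta_n=\inf_K\Delta_n(K).$$

**Theorem 1.** *Under A1, for every reference law $\mu$, every $d$ and every $n\ge2$:*

*(a) the risk of $\hat q_K$ is at most $C\Delta_n(K)$ for all $P\in\mathcal P(\mu)$;*

*(b) $c\Delta_n/\log n\le R_n\le C\Delta_n$;*

*(c) $c\int(1+nF_\mu)^{-1}d\mu\le R_n^0\le C\int(1+nF_\mu)^{-1}d\mu$.*

Since $\Delta_n(K)$ is continuous in $K$, the infimum may be restricted to kernels that are smooth in $x$. We now locate the two barriers. Below, $\gamma=0.5772\ldots$ is Euler's constant.

**Theorem 2.** *Assume A1 and A2, and let $n\to\infty$ with $d=d_n$ arbitrary.*

*(a) $R_n^0\to0$ if and only if $(\log n-d)/\sqrt d\to\infty$.*

*(b) $R_n\to0$ if and only if $(\log n-(1-\gamma)d)/\sqrt d\to\infty$. For all $n$ and $d$, the estimator (1)–(2) with $\theta=1/(2\sqrt d)$ has risk at most*

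$$C\exp\Big(-\frac{\log n-(1-\gamma)d}{2\sqrt d}\Big).$$

*(c) If $\limsup(\log n)/d<1-\gamma$, the minimax risk stays bounded away from zero even in the following submodel. The inputs are uniform, $Y=g(X)V$ with $V$ uniform on $[0,1]$ and independent of $X$, and $g$ is one of two nondecreasing $C^\infty$ functions whose partial derivatives of each fixed positive order are uniformly $O(1/d)$.*

The two constants have a simple meaning. Under $\mu$, the law of the peers of $x$ has relative entropy $-\log F_\mu(x)$ with respect to the population, and this averages $d$. A random peer of a *random* firm has law $\nu$ with density $\prod_j(-\log z_j)$, whose relative entropy is

$$d\int_0^\infty te^{-t}\log t\,dt=(1-\gamma)d.$$

Theorem 2 says that the sample needs to reach only this pooled population of peers. For $1<\lim d/\log n<1/(1-\gamma)$, the frontier is estimated consistently although almost no firm has a single peer in the sample.

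We next find the rate. Let $H_1\phi(x)=x^{-1}\int_0^x\phi$ be the operator $H$ for one uniform input. For a positive integrable $v$ on $(0,1)$ define

$$s_k(v)=\sup_{\dim \mathcal E=k}\ \inf_{\phi\in \mathcal E\setminus\{0\}}\frac{\int(H_1\phi)^2}{\int\phi^2v},\qquad k=1,2,\dots,\tag{3}$$

where $\mathcal E$ ranges over subspaces of $L^\infty(0,1)$. When $s_k(v)\to0$, these are the squared singular values of the compact operator $H_1:L^2(v)\to L^2(0,1)$. For $\theta\in(0,1)$ and a positive probability density $w$ on $(0,1)$ put

$$\Omega(\theta,w)=\Big(\sum_ks_k(w^{1-\theta})^{1/\theta}\Big)^\theta,\qquad\Omega(\theta)=\inf_w\Omega(\theta,w).$$

**Theorem 3.** *Assume A1 and A2.*

*(a) For all $n$, $d$ and $\theta\in(0,1)$, $R_n\le Cn^{-\theta}\Omega(\theta)^d$.*

*(b) If $d/\log n\to\kappa\in(0,\infty)$, then $R_n=n^{-\rho(\kappa)+o(1)}$ and $R^0_n=n^{-\rho_0(\kappa)+o(1)}$, where*

$$\rho(\kappa)=\sup_{0<\theta<1}\{\theta-\kappa\log\Omega(\theta)\},\qquad\rho_0(\kappa)=(1-\kappa+\kappa\log\kappa)\,I(\kappa<1).$$

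*The exponent $\rho(\kappa)$ is attained by estimators of the form (1).*

*(c) $\rho(\kappa)>\rho_0(\kappa)$ for $0<\kappa<1/(1-\gamma)$, and $\rho(\kappa)=0$ for $\kappa\ge1/(1-\gamma)$.*

Smoothing the peers' outputs cannot improve on $\rho_0$, whatever the kernel and bandwidth. Smoothing over inputs gains a power of $n$ whenever a polynomial rate is possible at all. This includes small $\kappa$, where most firms have many peers.

### 3.2. Dependent inputs and unknown marginals

An exponential saving persists when the inputs are far from independent.

**Theorem 4.** *Assume A1 and A3. Let $\tau=b^4/1536$ and $N=\lfloor ne^{\tau d}\rfloor$. Then*

$$R_n\le C\big(\mu\{x:nF_\mu(x)<e^{-\tau d}\}+e^{-\tau d}\big)\qquad\text{and}\qquad R_n\le C\big(R_N^0+e^{-\tau d}\big).$$

We have not tried to optimize $\tau$. The last theorem removes knowledge of the marginals. Let $\mathcal P^*$ be the set of laws of $(X,Y)$ whose inputs have continuous marginal distribution functions $G_1,\dots,G_d$, and for which $(G_1(X_{(1)}),\dots,G_d(X_{(d)}),Y)$ satisfies A1 and A2. Here $X_{(j)}$ is the $j$th input. Let $R_n^*$ be the minimax risk over $\mathcal P^*$.

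**Theorem 5.** *We have $c\Delta_n/\log n\le R_n^*\le C(\Delta_n+d^4n^{-1}\log n)$, with $\Delta_n$ computed under A2. The equivalence in Theorem 2(b) and the exponent $\rho(\kappa)$ in Theorem 3(b) hold for $R_n^*$.*

The estimator applies (1) to binned ranks and averages within bins. It is therefore a step function on a fine grid.

### 3.3. Selection of the smoothing parameter

For the kernel (2), Lemma 3 and Theorem 1(a) bound the risk by $Cn^{-\theta}\Omega_L(\theta)^d$, where

$$\Omega_L(\theta)=\Gamma\Big(1+\frac1{1-\theta}\Big)^{1-\theta}\zeta(1/\theta)^\theta.\tag{4}$$

One can choose $\theta$ to minimize this bound. The choice depends only on $n$ and $d$, so no plug-in step is needed. Table 1 evaluates the resulting exponents. They are lower bounds for $\rho(\kappa)$: the Laguerre kernel attains the threshold, but we do not claim that it attains $\rho$.

**Table 1.** Risk exponents when $d/\log n\to\kappa$, truncated to three decimals

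| $\kappa$ | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| Best peer based estimator | 0.153 | 0.034 | 0 | 0 | 0 |
| Estimator (1)–(2), at least | 0.218 | 0.145 | 0.099 | 0.039 | 0.008 |
| $\theta$ used | 0.4 | 0.3 | 0.25 | 0.2 | 0.1 |

## 4. Summary

The α-frontier is subject to a curse of dimensionality, but a milder one than its usual estimators. Under A1 and A2 the required sample size is $e^{(1-\gamma)d}$ rather than $e^d$, up to a window of order $\sqrt d$ in the exponent. Smoothing over inputs attains both this threshold and the exact minimax exponent. For strongly dependent inputs our results require a reference law and do not give explicit exponents. Completely unknown dependence, orders $\alpha$ tending to one, and performance in small samples remain to be studied.

## Appendix A. Proofs

Write $f_X(z)=\int_0^1f(z,y)\,dy$ and $B'=2B^2$. Assumption A1 implies

$$f\le B',\qquad f_X\ge1/B',\qquad f(z,y)\ge\frac1{B'}\int_y^1f(z,t)\,dt.\tag{A.1}$$

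**Lemma 1.** *If the density $f$ satisfies (A.1), then*

$$|F(y/x)-\alpha|\ge c\,|y-q_\alpha(x)|\quad\text{for all }y\in[0,1],\tag{A.2}$$

*and the risk of $\hat q_K$ is at most $C\Delta_n(K)$.*

**Proof.** Averaging the last inequality in (A.1) over $z\le x$ shows that $F(\cdot/x)$ has density at least $(1-F(y/x))/B'$. Below $q=q_\alpha(x)$ this is at least $(1-\alpha)/B'$. Above $q$ it gives $1-F(y/x)\le(1-\alpha)e^{-(y-q)/B'}$. This proves (A.2).

Let $m_y(z)=\int_0^1\{I(t\le y)-\alpha\}f(z,t)\,dt$ and $S(x,y)=Hm_y(x)=Hf_X(x)\{F(y/x)-\alpha\}$. Then $S(x,y)$ has the sign of $y-q$, and $|S(x,y)|\ge c|y-q|$. Put $D(x)=\sup_y|\hat S(x,y)-S(x,y)|$. The integrand in (1) equals $I(y<q)$ whenever $c|y-q|\ge D(x)+n^{-1/2}$. Hence

$$|\hat q_K(x)-q_\alpha(x)|\le C\big(D(x)+n^{-1/2}\big).$$

We have $E\hat S(x,y)=Km_y(x)$ and

$$\sup_y|(H-K)m_y(x)|\le\int_0^1|(H-K)f(\cdot,t)(x)|\,dt.$$

By Minkowski's inequality, the right side has norm at most $B'\sup_{|\phi|\le1}\|(H-K)\phi\|$.

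For the stochastic part, symmetrize $\sum_iK(x,X_i)I(Y_i\le y)$ with random signs, order the terms by $Y_i$, and apply Doob's $L^2$ inequality given the data. The term involving $\alpha$ is a multiple of the value of this process at $y=1$. Thus

$$E\sup_y|\hat S(x,y)-E\hat S(x,y)|^2\le\frac{64B'}n\int K(x,z)^2d\mu(z).$$

Since $P_X\le B'\mu$, the risk is at most $C(\Delta_n(K)+1/n)$. Finally, taking $\phi=1$ gives $\Delta_n(K)\ge(1-\|K\|)_+^2+\|K\|^2/n\ge1/(n+1)$. □

For lower bounds we use the following submodel. Choose $a=a(\alpha)>0$ and a smooth $\psi$ with $|\psi|\le1/2$, $\int_0^1\psi=0$, and $\int_0^y\psi=a$ for $|y-\alpha|\le a$. For $|m|\le1$ let $P_m$ have density $1+m(z)\psi(y)$. Then $P_m\in\mathcal P(\mu)$ with $g=1$, its input law is $\mu$, and $F(y/x)=y+Hm(x)\int_0^y\psi$. Therefore

$$q_\alpha=\alpha-a\,Hm.\tag{A.3}$$

Call a finite vector of functions $\Phi=(\phi_k)$ *admissible* if

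$$\sum_k\phi_k(z)^2\le1\ \text{ for all }z,\qquad\Big\|\sum_ku_k\phi_k\Big\|^2\le\frac1n\sum_ku_k^2\ \text{ for all real }(u_k).$$

Let $\Delta_n^*$ be the supremum of $\sum_k\|H\phi_k\|^2$ over admissible $\Phi$. Orthogonal transformations of $\Phi$ preserve both admissibility and this sum. The single function $n^{-1/2}$ shows that $\Delta_n^*\ge1/n$.

**Lemma 2.** *(a) $\Delta_n\le\Delta_n^*$. (b) The minimax risk over the laws $P_m$ is at least $c\Delta_n^*/\log n$.*

**Proof.** (a) For $\|K\|^2\le n$ and any finite vector $\Phi$ with $\sum_k\phi_k^2\le1$, let

$$\mathcal L(K,\Phi)=\sum_k\|(H-K)\phi_k\|^2+\|K\|^2/n.$$

This is convex and weakly lower semicontinuous in $K$ on a weakly compact ball. It is an affine function of the kernel $\sum_k\phi_k(z)\phi_k(z')$, and these kernels form a convex set. The minimax theorem of Fan (1953), whose hypotheses these are, gives

$$\Delta_n\le\min_K\sup_\Phi\mathcal L=\sup_\Phi\min_K\mathcal L.$$

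Fix $\Phi$ and rotate it so that its components are orthogonal. Put $a_k=\|\phi_k\|^2$ and $K(x,z)=\sum_{k:\,na_k>1}H\phi_k(x)\phi_k(z)/a_k$. Since $\sum_k\|H\phi_k\|^2\le1$, this $K$ lies in the ball. Moreover

$$\mathcal L(K,\Phi)=\sum_k\frac{\|H\phi_k\|^2}{\max(1,na_k)}\le\Delta_n^*,$$

because the functions $\phi_k/\max(1,na_k)^{1/2}$ form an admissible vector.

(b) Take an admissible $\Phi$, rotated so that the $H\phi_k$ are orthogonal. Let $\delta^2=1/(2\log(64n))$. For independent uniform signs $\epsilon_k$, put $m_\epsilon=\delta\sum_k\epsilon_k\phi_k$, and let $\bar m_\epsilon$ be its truncation to $[-1,1]$. Draw the sample from $P_{\bar m_\epsilon}$.

Changing $\epsilon_k$ changes $\bar m_\epsilon$ by at most $2\delta|\phi_k|$. The $\chi^2$ divergence for one observation is then at most $2\delta^2/n$. By Pinsker's inequality, the two sample laws are within total variation $\delta\le1/2$. Projecting on each $H\phi_k$ and applying the two point bound (Assouad's argument) gives, for any estimator $\hat h$,

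$$E\|\hat h-Hm_\epsilon\|^2\ge\frac{\delta^2}2\sum_k\|H\phi_k\|^2,$$

where $E$ includes the signs. By the inequalities of Jensen and Hoeffding,

$$E\|H(m_\epsilon-\bar m_\epsilon)\|^2\le\sup_zE(|m_\epsilon(z)|-1)_+^2\le\int_0^\infty4ue^{-(1+u)^2/(2\delta^2)}du\le4\delta^2e^{-1/(2\delta^2)}=\frac{\delta^2}{16n}.$$

Hence $E\|\hat h-H\bar m_\epsilon\|^2\ge\delta^2\{\frac14\sum_k\|H\phi_k\|^2-\frac1{16n}\}$. Apply this to $\hat h=(\alpha-\hat q)/a$, take the supremum over $\Phi$, and use (A.3) and $\Delta_n^*\ge1/n$. □

**Lemma 3.** *Assume A2. If $\Omega(\theta,w)<\infty$, there is a kernel with $\Delta_n(K)\le2n^{-\theta}\Omega(\theta,w)^d$. For $w(z)\propto(-\log z)^{1/(1-\theta)}$ this kernel is (2), and $\Omega(\theta,w)=\Omega_L(\theta)$.*

**Proof.** Write $\Omega=\Omega(\theta,w)$ and $W(z)=\prod_jw(z_j)$. Tensor products of the singular functions of $H_1$ give orthonormal systems $(e_k)$ in $L^2(W^{1-\theta})$ and $(u_k)$ in $L^2(\mu)$, indexed by $k\in\{1,2,\dots\}^d$, such that for bounded $\phi$

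$$H\phi=\sum_k\sigma_k\Big(\int\phi\,e_kW^{1-\theta}\Big)u_k,\qquad\sigma_k^2=\prod_js_{k_j}(w^{1-\theta}).$$

Write $\sigma_k^2=\Omega^d\lambda_k^\theta$, so that $\sum_k\lambda_k=1$. Define

$$K(x,z)=\sum_k\Big(1-\Big(\frac{W(z)}{n\lambda_k}\Big)^\theta\Big)_+\sigma_k\,u_k(x)\,e_k(z)W(z)^{1-\theta}.$$

The $k$th term vanishes unless $W<n\lambda_k$. Hence

$$\|K\|^2\le\sum_k\sigma_k^2(n\lambda_k)^{1-\theta}=n^{1-\theta}\Omega^d.$$

For the bias, put $r_k=\log(W/(n\lambda_k))$. Let $\xi$ be a Cauchy variable with $Ee^{i\xi r}=e^{-\theta|r|/2}$. Then

$$\sigma_k\min(1,e^{\theta r_k})=\Omega^{d/2}(W/n)^{\theta/2}e^{-\theta|r_k|/2}=\Omega^{d/2}n^{-\theta/2}\,E\big[(n\lambda_k)^{-i\xi}W^{\theta/2+i\xi}\big].$$

For $|\phi|\le1$, the inequalities of Jensen and Bessel now give

$$\|(H-K)\phi\|^2\le\Omega^dn^{-\theta}\,E\sum_k\Big|\int\phi W^{\theta/2+i\xi}\,e_kW^{1-\theta}\Big|^2\le\Omega^dn^{-\theta}\int\phi^2W\le\Omega^dn^{-\theta}.$$

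This proves the first claim.

Now let $v_0(z)=-\log z$. Jensen's inequality gives $\int(H_1\phi)^2\le\int\phi^2v_0$. The functions $k^{-1/2}L_{k-1}^{(1)}(-\log z)$ form an orthonormal basis of $L^2(v_0)$, and the functions $L_{k-1}(-\log x)$ are orthonormal in $L^2(0,1)$. The identity $\frac d{dt}\{e^{-t}L_k(t)\}=-e^{-t}L_k^{(1)}(t)$ shows that $H_1$ maps $L^{(1)}_{k-1}(-\log z)$ to $L_{k-1}(-\log x)$. Thus $s_k(v_0)=1/k$. Since $\int v_0^{1/(1-\theta)}=\Gamma(1+\frac1{1-\theta})$, substitution gives (2) and (4). □

Because $\Gamma(2)=1$, $\Gamma'(2)=1-\gamma$ and $\log\zeta(p)\le1/(p-1)$, we have

$$\log\Omega(\theta)\le\log\Omega_L(\theta)\le(1-\gamma)\theta+C\theta^2,\qquad0<\theta\le1/2.\tag{A.4}$$

**Lemma 4.** *Assume A2 and $(\log n)/d\to r\in(0,\infty)$. Then*

$$\liminf\frac1d\log\Delta_n^*\ \ge\ \Xi:=\inf_{0<\theta<1}\{\log\Omega(\theta)-\theta r\}.$$

**Proof.** *Step 1: a finite problem.* Let $J\ge4$ be a power of 2, and divide $(0,1)$ into $J$ equal cells. Identify step functions on these cells with $\Re^J$, using the normalized indicators as an orthonormal basis. Let $A$ be the positive definite matrix of the form $\int(H_1\phi)^2$. For a positive step density $w=(w_i)$, regarded as a diagonal matrix, put

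$$M=w^{-(1-\theta)/2}Aw^{-(1-\theta)/2},\qquad\Omega_J=(\operatorname{tr}M^{1/\theta})^\theta,\qquad Q=\frac{M^{1/\theta}}{\operatorname{tr}M^{1/\theta}}.$$

Let $\Xi_J$ be the minimum of $\log\Omega_J-\theta r$ over $w$ and $\theta\in[1/J,1-1/J]$. It is attained, because $\Omega_J\ge A_{ii}w_i^{-(1-\theta)}$ diverges, uniformly in $\theta$, as $w_i\to0$. Fix a minimizer.

The derivative of $\log\Omega_J$ with respect to $\log w_i$ is $-(1-\theta)Q_{ii}$. The constraint $\sum_iw_i=J$ and $\operatorname{tr}Q=1$ therefore yield

$$Q_{ii}=w_i/J.\tag{A.5}$$

The derivative of $\log\Omega_J$ with respect to $\theta$ is $\beta=\beta_1+\beta_2$, where

$$\beta_1=-\operatorname{tr}(Q\log Q),\qquad\beta_2=\sum_iQ_{ii}\log w_i=\int w\log w.$$

Both lie in $[0,\log J]$. By minimality, $\beta>r$ forces $\theta=1/J$, and $\beta<r$ forces $\theta=1-1/J$. In all cases

$$\log\Omega_J-\theta\beta-(r-\beta)_+\ \ge\ \Xi_J-\frac{r+2\log J}J.\tag{A.6}$$

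*Step 2: an admissible vector.* Let $(\lambda_k,e_k)$ be the eigenpairs of $Q^{\otimes d}$, with the $e_k$ regarded as orthonormal step functions on $(0,1)^d$. With $W(z)=\prod_jw(z_j)$, (A.5) gives $\sum_k\lambda_ke_k^2=W$. For $\eta>0$ let

$$\mathcal K=\{k:|\log\lambda_k+d\beta_1|\le\eta d\},\qquad\mathcal Z=\{z:|\log W(z)-d\beta_2|\le\eta d\}.$$

By the law of large numbers, $\sum_{\mathcal K}\lambda_k\to1$ and $\int_{\mathcal Z}W\to1$ as $d\to\infty$. Define

$$t=\min\{1,e^{d(\beta-2\eta)}/n\},\qquad\phi_k=(t\lambda_k/W)^{1/2}e_k\,I_{\mathcal Z},\quad k\in\mathcal K.$$

Then $\sum_k\phi_k^2\le t\le1$ and $\|\sum_ku_k\phi_k\|^2\le te^{-d(\beta-2\eta)}\sum_ku_k^2\le n^{-1}\sum_ku_k^2$. So this vector is admissible.

Since $M=\Omega_JQ^\theta$, every step function $\phi$ satisfies

$$\|H\phi\|^2=\Omega_J^d\sum_l\lambda_l^\theta\Big(\int W^{(1-\theta)/2}\phi\,e_l\Big)^2.$$

For $\phi=\phi_k$ keep only the term $l=k$. This gives

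$$\|H\phi_k\|^2\ge t\,\Omega_J^d\,\lambda_k^{1+\theta}\Big(\int_{\mathcal Z}W^{-\theta/2}e_k^2\Big)^2\ge t\,\Omega_J^d\,e^{-\theta d(\beta+2\eta)}\lambda_k\Big(\int_{\mathcal Z}e_k^2\Big)^2.$$

By the Cauchy–Schwarz inequality,

$$\sum_{\mathcal K}\lambda_k\Big(\int_{\mathcal Z}e_k^2\Big)^2\ge\Big(\sum_{\mathcal K}\lambda_k\int_{\mathcal Z}e_k^2\Big)^2\ge\Big(\int_{\mathcal Z}W-\sum_{k\notin\mathcal K}\lambda_k\Big)_+^2\to1.$$

Let $d\to\infty$ and then $\eta\to0$. By (A.6),

$$\liminf\frac1d\log\Delta_n^*\ge\Xi_J-\frac{r+2\log J}J.$$

*Step 3: refining the cells.* It remains to show that $\limsup_J\Xi_J\ge\Xi$. Let $(\theta_J,w_J)$ be the minimizers and $v_J=w_J^{1-\theta_J}$. Pass to a subsequence with $\theta_J\to\theta_*$. The eigenvalues of $M$ are the values (3) for $v_J$, with $\mathcal E$ restricted to step functions on the $J$ cells.

Suppose $\theta_*=0$. The test function $\phi=1$ gives $\Omega_J\ge1/\int v_J\ge1$, so $\liminf\Xi_J\ge0$. This suffices, because $\Xi\le0$ by (A.4).

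Suppose $\theta_*>0$. For each $1<p<1/(1-\theta_*)$ we eventually have $\|v_J\|_p\le1$. A further subsequence thus converges weakly to some $v\ge0$ with $\|v\|_{1/(1-\theta_*)}\le1$, the norm being the supremum norm if $\theta_*=1$.

Fix $\delta>0$ and a $k$-dimensional space $\mathcal E$ of dyadic step functions. For large $J$, $\mathcal E$ consists of step functions on the $J$ cells, and $\int\phi^2v_J\le\int\phi^2(v+\delta)$ for all $\phi\in\mathcal E$. Such spaces suffice in (3), by bounded almost everywhere approximation. Hence the $k$th eigenvalue of $M$ has lower limit at least $s_k(v+\delta)$, and

$$\liminf_J\Omega_J\ge\Big(\sum_ks_k(v+\delta)^{1/\theta_*}\Big)^{\theta_*}.$$

If $\theta_*<1$, then $v+\delta$ equals $w^{1-\theta_*}$ times a constant at most $1+\delta$, for some positive density $w$. The right side is then at least $\Omega(\theta_*)/(1+\delta)$, and we let $\delta\to0$. If $\theta_*=1$, the right side is at least $\sum_ks_k(1)/(1+\delta)$. This is infinite, because the kernel of $H_1$ is not square integrable. □

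**Lemma 5.** *For $0<\theta<1$, $e^{(1-\gamma)\theta}\le\Omega(\theta)<1/(1-\theta)$.*

**Proof.** We have $\int(H_1\phi)^2\ge(\int H_1\phi)^2=(\int\phi v_0)^2$. Optimizing over $\phi$ and applying Jensen's inequality for the probability density $v_0$,

$$s_1(w^{1-\theta})\ge\int\frac{v_0^2}{w^{1-\theta}}\ge\exp\Big\{\theta\int v_0\log v_0+(1-\theta)\int v_0\log\frac{v_0}w\Big\}\ge e^{(1-\gamma)\theta}.$$

This is the lower bound.

For the upper bound we use complex interpolation and rule out equality. Let $p=1/(1-\theta)$ and $m(z)=\int_z^1x^{-1-\theta}dx$, so that $\int m=p$. For $0\le\operatorname{Re}\omega\le1$, let $T_\omega$ be the operator on $L^2(0,1)$ with kernel

$$x^{(\omega-\theta)/2-1}\,I(z\le x)\,m(z)^{(\omega-1)/2}.$$

On $\operatorname{Re}\omega=1$ its squared Hilbert–Schmidt norm is $p$. On $\operatorname{Re}\omega=0$ it is a contraction, because

$$\int x^{-\theta}|H_1\phi|^2dx\le\int x^{-\theta}H_1(|\phi|^2)\,dx=\int|\phi|^2m.$$

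Equality holds only for constant $\phi$. Thus $T_0$ preserves the norm only of multiples of $m^{1/2}$.

For real orthonormal sequences $(a_k)$, $(b_k)$ and positive weights with $\sum_k\lambda_k\le1$, consider

$$G(\omega)=p^{-\omega/2}\sum_k\lambda_k^{1-\omega/2}\int b_k\,T_\omega a_k.$$

Each term is bounded and continuous on the strip and analytic inside it, since the kernel of $T_\omega$ is dominated by that of $T_0+T_1$. Any finite block of terms is bounded on both edges by the square root of its total weight. By the three lines theorem the same bound holds throughout the strip. So the series converges uniformly and $|G|\le1$.

Optimizing over the weights and the signs of the $b_k$ at $\omega=\theta$ gives $\sum_k|\int b_kT_\theta a_k|^{2/\theta}\le p$ for all orthonormal sequences. Hence $T_\theta$ is compact, and its singular values satisfy $\sum_k\sigma_k^{2/\theta}\le p$. They are all positive, as $T_\theta$ is injective.

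Suppose equality held. Take $a_k,b_k$ to be the singular functions and $\lambda_k=\sigma_k^{2/\theta}/p$. Then $G(\theta)=1$, so $G\equiv1$ by the maximum principle. But $G(0)=1$ forces $\|T_0a_k\|=1$ for every $k$, which is impossible for two orthogonal functions. So $\sum_k\sigma_k^{2/\theta}<p$.

For $w=m/p$ we have $s_k(w^{1-\theta})=p^{1-\theta}\sigma_k^2$, and therefore $\Omega(\theta,w)<p$. □

**Proof of Theorem 1.** Parts (a) and (b) follow from Lemmas 1 and 2.

For the upper bound in (c), take $K(x,z)=I(z\le x)I(nF_\mu(x)\ge1)/F_\mu(x)$. Then $\hat q_K$ is peer based and $\Delta_n(K)\le\int\min\{1,1/(nF_\mu)\}\,d\mu$.

For the lower bound, use $P_m$ with $m$ equal to a constant $\vartheta\in[-1,1]$, so that $q_\alpha=\alpha-a\vartheta$. Give $\vartheta$ the prior density $\cos^2(\pi\vartheta/2)$, whose Fisher information is $\pi^2$. Given the inputs, $\hat q(x)$ uses $N_x=\sum_iI(X_i\le x)$ independent outputs, each with Fisher information at most $1/2$. The van Trees inequality (Gill and Levit, 1995) bounds its conditional Bayes risk below by $a^2/(N_x/2+\pi^2)$. Apply Jensen's inequality with $EN_x=nF_\mu(x)$ and integrate over $x$. □

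**Proof of Theorem 2.** (a) Under $\mu$, $-\log F_\mu(X)$ is a sum $E_d$ of $d$ independent standard exponentials. By Theorem 1(c), $R_n^0\to0$ exactly when $\log n-E_d\to\infty$ in probability. The stated condition implies this by Chebyshev's inequality. If the condition fails, $(\log n-d)/\sqrt d$ is bounded above along a subsequence. On that subsequence $d\to\infty$, and the central limit theorem keeps $P(E_d\ge\log n)$ away from zero.

(b) The risk bound, and hence sufficiency, follows from Lemmas 1 and 3 and (A.4).

For necessity, let $\chi:(0,1)^d\to[0,1]$ be nonincreasing with $\mu(\chi>0)\le1/(2n)$. Compare the two laws with $X\sim\mu$, $Y=g(X)V$ and $V$ independent uniform, for $g=1$ and $g=1-\chi/2$. Both satisfy A1, and their $n$-fold products are within total variation $1/2$. Under the first, $q_\alpha=\alpha$. Under the second, $F(\cdot/x)$ is 2-Lipschitz and

$$F(\alpha/x)\ge\alpha+\min(\alpha,1-\alpha)\,HI_{\{\chi=1\}}(x).$$

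Since $\int HI_{\{\chi=1\}}\,d\mu=\nu(\chi=1)$, the two frontiers are at distance at least $c\,\nu(\chi=1)$ in $L^1(\mu)$, and hence in $L^2(\mu)$. By Le Cam's two point bound, every estimator has, under one of the two laws, risk at least

$$c\,\nu(\chi=1)^2.\tag{A.7}$$

Take $\chi(z)=I(\prod_jv_0(z_j)>2n)$. Markov's inequality gives $\mu(\chi>0)\le1/(2n)$. Under $\nu$, the variables $\log v_0(z_j)$ are independent and identically distributed, with mean $1-\gamma$ and finite positive variance. Suppose $(\log n-(1-\gamma)d)/\sqrt d$ is bounded above along a subsequence. Then $d\to\infty$ there, and the central limit theorem keeps $\nu(\chi=1)$ away from zero.

(c) Choose $\limsup(\log n)/d<r_1<r_2<1-\gamma$. Let $e^{\ell(z)}$ be the probability density on $[0,1]$ proportional to $\log\{(1+2\varepsilon)/(z+\varepsilon)\}$. The function $\ell$ is smooth and decreasing. By dominated convergence, $\int\ell v_0>r_2$ for a small fixed $\varepsilon>0$.

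Put $\chi(z)=\Lambda_0(d^{-1}\sum_j\ell(z_j))$, where $\Lambda_0$ is smooth and nondecreasing, equal to 0 below $r_1$ and to 1 above $r_2$. Its partial derivatives of each fixed positive order are $O(1/d)$. Markov's inequality gives $\mu(\chi>0)\le e^{-r_1d}=o(1/n)$, and the law of large numbers gives $\nu(\chi=1)\to1$. Now apply (A.7). □

**Proof of Theorem 3.** Part (a), and the attainment of $\rho(\kappa)$ by estimators of the form (1), follow from Lemmas 1 and 3. Lemma 2(b) and Lemma 4 with $r=1/\kappa$ give $R_n\ge n^{\kappa\Xi+o(1)}$, and $\kappa\Xi=-\rho(\kappa)$.

For $R_n^0$, first let $\kappa<1$. Theorem 1(c) gives

$$R_n^0\le C\int(nF_\mu)^{-\theta}d\mu=Cn^{-\theta}(1-\theta)^{-d},\qquad R_n^0\ge cP(E_d\ge\log n)\ge c\,\frac{(\log n)^{d-1}}{n\,(d-1)!}.$$

With $\theta=1-\kappa$ and Stirling's formula, both bounds equal $n^{-\rho_0(\kappa)+o(1)}$. The case $\kappa\ge1$ follows because $P(E_d\ge\log n)$ increases with $d$, and $\rho_0(\kappa)\to0$ as $\kappa\uparrow1$.

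For (c), if $\kappa<1$ take $\theta=1-\kappa$ in the strict bound of Lemma 5, which gives $\rho(\kappa)>\rho_0(\kappa)$. If $1\le\kappa<1/(1-\gamma)$, then (A.4) with small $\theta$ gives $\rho(\kappa)>0$. If $\kappa\ge1/(1-\gamma)$, the lower bound in Lemma 5 gives $\rho(\kappa)\le0$, while (A.4) gives $\rho(\kappa)\ge0$. □

**Proof of Theorem 4.** By Theorem 1(b) and Lemma 2(a), it suffices to bound $\Delta_n^*$. In this proof subscripts denote coordinates. Let $X\sim\mu$. Given $X$, let $Z$ and $Z'$ be independent draws from $\mu$ conditioned on $\{z\le X\}$. For admissible $\Phi$,

$$\sum_k\|H\phi_k\|^2=E[\Phi(Z)\cdot\Phi(Z')].$$

Let $A_1=\{nF_\mu(X)\ge e^{-\tau d}\}$ and $A_2=\{\sum_j(Z_j'-Z_j)_+\ge b^3d/512\}$. The expectation is at most

$$P(A_1^c)+P(A_2^c)+\big(E[(\Phi(Z)\cdot\Phi(Z'))^2I_{A_1\cap A_2}]\big)^{1/2}.\tag{A.8}$$

Reveal the coordinates of $X$, then those of $Z$, then those of $Z'$, one at a time. By A3, each event $X_j\ge3/4$ has conditional probability at least $b/4$. When it occurs, so does each of the events $Z_j\le1/4$ and $Z_j'\ge1/2$. The number of coordinates in which all three occur thus dominates a binomial variable with parameters $d$ and $b^3/64$. On $A_2^c$ this number is less than half the binomial mean. Chernoff's bound gives $P(A_2^c)\le e^{-b^3d/512}\le e^{-\tau d}$.

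Next, condition on $Z=z$ and on all coordinates of $X$ other than $X_j$. The density of $X_j$ on $[z_j,1)$ is then proportional to its conditional density under $\mu$ multiplied by $1/F_\mu(x)$. This factor is nonincreasing in $x_j$. So for any fixed $z'$, the conditional probability that $X_j<z_j'$ is at least $b(z'_j-z_j)_+$. For pairs $(z,z')$ satisfying the inequality that defines $A_2$, it follows that

$$P(X\ge z'\mid Z=z)\le\exp\Big(-b\sum_j(z_j'-z_j)_+\Big)\le e^{-3\tau d}.$$

On $A_1$, the μ-density of $Z'$ given $(X,Z)$ is at most $ne^{\tau d}I(z'\le X)$. By admissibility,

$$E[(\Phi(Z)\cdot\Phi(Z'))^2I_{A_1\cap A_2}\mid Z=z]\le ne^{-2\tau d}\int(\Phi(z)\cdot\Phi(z'))^2d\mu(z')\le e^{-2\tau d}.$$

Thus (A.8) is at most $P(A_1^c)+2e^{-\tau d}$, which proves the first bound. The second follows from Theorem 1(c), since $NF_\mu(X)<1$ on $A_1^c$. □

**Proof of Theorem 5.** All laws used in the lower bounds under A2 have uniform inputs, so they belong to $\mathcal P^*$. Only the upper bound needs proof.

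The estimator will use the inputs only through comparisons within each coordinate. We may therefore replace each input vector by $U=(G_1(X_{(1)}),\dots,G_d(X_{(d)}))$. Since the loss is bounded, we may also assume that $d^4n^{-1}\log n$ is small.

Let $m=\lceil C_1d^2\log n\rceil$ and $J=\lfloor n/(2m)\rfloor$, with $C_1$ a large absolute constant. Set aside $Jm-1$ observations, and cut each axis into $J$ bins at every $m$th order statistic. The length $p_{jl}$ of bin $l$ on axis $j$ is distributed as the share of $m$ terms in a sum of $Jm$ independent exponentials. By Bernstein's inequality and a union bound, $|Jp_{jl}-1|\le1/(2d)$ for all $j,l$, outside an event of probability at most $1/n$. Condition on such bins.

Give each remaining observation the inputs $\tilde U=(l(U)-\xi)/J$. Here $l(U)\in\{1,\dots,J\}^d$ is its vector of bin numbers and $\xi$ is an independent uniform vector on $(0,1)^d$. On each cell, the density of $(\tilde U,Y)$ is the cell average of $f(\cdot,y)$ multiplied by $\prod_jJp_{jl_j}\in[1/2,2]$. It therefore satisfies (A.1). At least $n/2$ observations remain, so Lemma 1 gives an estimator $\hat q_K$ of the α-frontier $\tilde q$ of $(\tilde U,Y)$ with risk at most $C\Delta_n$.

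Let $U^0$ be the inputs of a new firm, with bin numbers $l$ and transform $\tilde U^0$. Both $\{U\le U^0\}$ and $\{\tilde U\le\tilde U^0\}$ lie between the events

$$A_-=\{l_j(U)<l_j\text{ for all }j\}\qquad\text{and}\qquad A_+=\{l_j(U)\le l_j\text{ for all }j\}.$$

By A1, $P(A_+\setminus A_-)/P(A_+)\le6B^2\sum_j1/l_j$. The two conditional distribution functions of $Y$ thus differ by at most $12B^2\sum_j1/l_j$. Since $El_j^{-2}\le3/J$, (A.2) gives

$$E\big(\tilde q(\tilde U^0)-q_\alpha(U^0)\big)^2\le Cd^2/J\le Cd^4n^{-1}\log n.$$

Estimate $q_\alpha(U^0)$ by the average of $\hat q_K(\tilde U^0)$ over the randomization in $\tilde U^0$. Jensen's inequality gives the upper bound.

Under the condition in Theorem 2(b), or that in Theorem 3(b), we have $d=O(\log n)$. The additional term is then $n^{-1+o(1)}$. As $\Delta_n\ge1/(n+1)$, it affects neither consistency nor the exponent. □

## References

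Aragon, Y., Daouia, A., Thomas-Agnan, C., 2005. Nonparametric frontier estimation: a conditional quantile-based approach. Econometric Theory 21, 358–389.

Cazals, C., Florens, J.P., Simar, L., 2002. Nonparametric frontier estimation: a robust approach. Journal of Econometrics 106, 1–25.

Chatterjee, S., Diaconis, P., 2018. The sample size required in importance sampling. Annals of Applied Probability 28, 1099–1135.

Chernozhukov, V., Fernández-Val, I., Galichon, A., 2010. Quantile and probability curves without crossing. Econometrica 78, 1093–1125.

Daouia, A., Florens, J.P., Simar, L., 2008. Functional convergence of quantile-type frontiers with application to parametric approximations. Journal of Statistical Planning and Inference 138, 708–725.

Daouia, A., Florens, J.P., Simar, L., 2010. Frontier estimation and extreme value theory. Bernoulli 16, 1039–1063.

Daouia, A., Gijbels, I., 2011. Robustness and inference in nonparametric partial frontier modeling. Journal of Econometrics 161, 147–165.

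Daouia, A., Simar, L., 2007. Nonparametric efficiency analysis: a multivariate conditional quantile approach. Journal of Econometrics 140, 375–400.

Dette, H., Volgushev, S., 2008. Non-crossing non-parametric estimates of quantile curves. Journal of the Royal Statistical Society B 70, 609–627.

Eagleson, G.K., 1964. Polynomial expansions of bivariate distributions. Annals of Mathematical Statistics 35, 1208–1215.

Fan, K., 1953. Minimax theorems. Proceedings of the National Academy of Sciences 39, 42–47.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Hwang, H.-K., 2004. Phase changes in random recursive structures and algorithms. In: Probability, Finance and Insurance. World Scientific, pp. 82–97.

Jacobovic, R., Zuk, O., 2023. A phase transition for the probability of being a maximum among random vectors with general iid coordinates. arXiv:2112.15534.

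Juditsky, A., Nemirovski, A., 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Annals of Statistics 46, 1603–1629.

Li, K., Yao, Y., Hayashi, M., 2023. Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification. IEEE Transactions on Information Theory 69, 1680–1694.

Linial, N., Mansour, Y., Nisan, N., 1993. Constant depth circuits, Fourier transform, and learnability. Journal of the ACM 40, 607–620.

Martins-Filho, C., Yao, F., 2008. A smooth nonparametric conditional quantile frontier estimator. Journal of Econometrics 143, 317–333.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Problems of Information Transmission 16, 120–133.

Schumacher, B., 1995. Quantum coding. Physical Review A 51, 2738–2747.

Wilson, P.W., 2018. Dimension reduction in nonparametric models of production. European Journal of Operational Research 267, 349–367.

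Zhu, H., Hayashi, M., Chen, L., 2017. Coherence and entanglement measures based on Rényi relative entropies. Journal of Physics A 50, 475303.
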